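# Learning in General Games with Private Information: The Scope of the Kalai–Lehrer Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian players whose priors contain a grain of truth approach Nash play when all moves are public. This paper determines when the same is true if nature informs the players privately. For two players we give a necessary and sufficient condition, valid for every finite information structure and checkable by linear algebra. For any number of players we give exact conditions for full-support monitoring with unrestricted priors, and for observed actions with private types. In the last case, learning leads to an equilibrium under the true common prior, for all payoffs, if and only if types are independent given what is common knowledge. Under full-support public monitoring it does so if and only if the likelihood of each signal factors across players. For almost every information structure the Kalai–Lehrer theorem fails, already in ordinary repeated games.

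## 1. Introduction

Harsanyi's doctrine [1] asks players to derive their beliefs from a common prior, and Nash equilibrium asks them to know each other's strategies. Kalai and Lehrer [2] showed that the second requirement can be learned: in a repeated game with perfect monitoring, optimizing players whose beliefs have a grain of truth eventually play like an approximate Nash equilibrium. Leoni [3] adds moves of nature and payoffs that depend on whole histories, in order to give the first requirement a similar foundation. Every move of nature is made public in his model, and he singles out private information as an obstacle to the argument. Yet private information is the reason the doctrine was introduced.

We ask which kinds of private information are compatible with learning an equilibrium. An example shows the difficulty.

Two firms receive fair binary demand signals in every period, and the signals agree with probability 3/4. Prices are public. Firm 2 charges a high price two periods after a high signal and a low price otherwise, and this is dominant for it. Firm 1 acts one period after its signal and has discount factor 0.9. It earns 1 whenever its rival's price is high. Its own high price costs it 0.2 after a high signal and 0.8 after a low one.

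Suppose that firm 1 believes that its rival copies its last price with probability 3/4. It then values a high price at 0.45, so it prices high exactly after high signals. Its forecasts are perfectly correct. It nevertheless pays forever for an influence that it does not have. No Nash equilibrium produces this play, because the rival could never be sure that a low price was a deviation.

We identify two conditions that exclude such errors. An information structure is *spanning* if the likelihood vectors of a player's observations span the same space whichever action she takes. It is *rectangular* if the players' observations are independent given a public signal. Our results are as follows.

1. With two players, learning leads to Nash equilibrium for all payoffs if and only if the structure is spanning, or is rectangular and satisfies a feedback condition.
2. With any number of players, full-support signals and unrestricted priors, it does so if and only if the structure is spanning.
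3. With any number of players, observed actions and private types drawn in every period, it does so if and only if the types are independent given what is common knowledge.

In the third setting, when types are independent, wrong priors about each player's type process do no harm. The independence itself cannot be learned and has to be known.

To our knowledge, no such characterization was available for forward-looking players. Under general monitoring, Kalai and Lehrer [4] obtain convergence to subjective equilibrium, which need not be Nash. Wyeth et al. [5] reach Nash equilibrium in general environments by replacing Bayesian optimization with Thompson sampling. Jordan [6] and Nyarko [7] treat types that are drawn only once. For static notions of self-confirming equilibrium, Nash play follows from observed payoffs with feedback that is independent of one's own strategy (Battigalli et al. [8]), and from private values with observed actions (Dekel et al. [9]). The example shows that these static conditions do not suffice when players care about later reactions.

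Several ingredients are borrowed. Punishing a deviator according to her own beliefs is the method of [2, 10]. Lotteries with conditional mean zero come from Crémer and McLean [11]. One construction adapts the Fudenberg–Kreps example, discussed in [10], in which two players disagree about a third. Lemma B.1 uses the cut-and-paste property of communication protocols [12]. Spanning is related to the rank conditions used for causal inference with proxies [13]. Spiegler [14] studies the confusion of correlation with causation under misspecified models, whereas our players give the truth positive probability.

Section 2 sets out the model and Section 3 states the characterization. Section 4 derives it from four propositions. Section 5 treats unknown nature and the limits of the results. The Appendices prove the four propositions.

## 2. The Model

There are $n\ge2$ players and periods $t=1,2,\dots$. Player $i$ has a finite set $A_i$ of actions and a finite set $Y_i$ of signals. In each period the players simultaneously choose a profile $a$. Nature then draws a signal profile $y$ from $\nu(\cdot\mid a)$ and tells player $i$ only $y_i$. We call $\nu$ the *information structure* and use the same letter for its marginals. Until Section 5.1 the players know $\nu$.

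The structure has *full support* if $\nu(y_i\mid a)>0$ for all $i$, $y_i$ and $a$. It is *public* if all players always receive the same signal. It has *observed actions* if every player has at least two actions and $y_i=(a_{-i},\theta_i)$, where the type profile $\theta$ is drawn from a distribution $p$ that does not depend on $a$.

### 2.1. Realized Play Paths

An *observation* of player $i$ is a pair $o_i=(a_i,y_i)$. For a profile $o$ of observations write $T(o)=\nu(y\mid a)$. Let $O_i$ be the set of observations of $i$ that appear in some $o$ with $T(o)>0$.

A private history is a finite sequence in $O_i$. A strategy $f_i$ assigns a mixed action to each private history. Its *plan* $f_i[h]$ is the product of the probabilities that it gives to the successive actions in $h$. A profile $f$ determines a measure on infinite paths by

$$\mu_f(o^1,\dots,o^t)=\prod_i f_i[o_i^1,\dots,o_i^t]\ \prod_{s\le t}T(o^s).\tag{1}$$

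A private history $h$ of player $i$ *conforms* to $f$ if $f_i[h]>0$. It is *on path* if $\mu_f(h)>0$. For probability measures we write $\|\mu-\mu'\|=\sup_E|\mu(E)-\mu'(E)|$.

### 2.2. Beliefs

A belief $\beta^i$ is a probability distribution over the strategy profiles of $i$'s opponents. Together with $f_i$ it defines a measure $\mu^i$ on paths, which she updates by Bayes' rule.

The belief is *independent* if it is a product across opponents, as in [2, 3]. By Kuhn's theorem [15], it can then be replaced by a single profile $b^i$ of their strategies. It has a *grain of truth* if $\mu_f\ll\mu^i$ on the $\sigma$-algebra generated by her own observations.

### 2.3. Payoffs

Player $i$ has a discount factor $\delta_i\in(0,1)$ and a reward function $r_i$ from her private histories to $[-1,1]$. If $h^i_s$ is her history at the end of period $s$, her payoff after $t$ is

$$U^i_t(f)=E_f\Big[(1-\delta_i)\sum_{s>t}\delta_i^{\,s-t-1}r_i(h^i_s)\Big].\tag{2}$$

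In an *ordinary repeated game*, $r_i$ depends only on her latest observation.

### 2.4. Equilibrium Concepts

A profile is a *Nash $\alpha$-equilibrium after $t$* if no player $i$ can raise $U^i_t$ by more than $\alpha$ by changing her behavior after period $t$. This is an approximate equilibrium of the Bayesian game whose types are the private histories at $t$, with their true distribution as common prior. Harsanyi's doctrine therefore holds in it.

**Definition 1.** The profile $f$ *converges to Nash play* if, for every $\alpha>0$ and all large $t$, there is a profile $\bar f$ that coincides with $f$ through period $t$, is a Nash $\alpha$-equilibrium after $t$, and satisfies $\|\mu_{\bar f}-\mu_f\|\le\alpha$.

**Definition 2.** The structure $\nu$ is *learnable* if, for all payoffs and all independent beliefs, $f$ converges to Nash play whenever

(i) each $f_i$ maximizes $U^i_0$ against $\beta^i$, and

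(ii) each $\beta^i$ has a grain of truth.

It is *strongly learnable* if this holds without independence of beliefs.

The two notions coincide when $n=2$.

## 3. The Main Result

Call a set of players *closed* if the joint distribution of their signals depends only on their own actions. Intersections of closed sets are closed, so there is a smallest closed set containing $i$. Let $N(i)$ be that set with $i$ removed. It consists of the players who can influence $i$, directly or indirectly.

For $x=(a_i,y_i)\in O_i$, define a vector $T_x$, indexed by the observation profiles of $N(i)$, by

$$T_x(o_{N(i)})=\nu\big(y_i,y_{N(i)}\mid a_i,a_{N(i)}\big).$$

Let $V_i(a)$ be the linear span of the vectors $T_x$ for which the action in $x$ is $a$.

**Definition 3.** Player $i$ is *spanning* if $V_i(a)$ is the same for all $a\in A_i$. The structure is spanning if every player is.

Informally, whatever such a player could do to the others by deviating is a linear combination of what she already sees chance doing to them. A player with $N(i)=\emptyset$ is spanning.

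**Definition 4.** The structure is *rectangular* if there are maps $c_i$ from $O_i$ onto a common set $C$, and functions $\varphi_i>0$, such that

$$T(o)=\mathbf 1\{c_1(o_1)=\dots=c_n(o_n)\}\prod_i\varphi_i(o_i).\tag{3}$$

The common value of the $c_i$ is the *public signal*. Feedback is *stable* if two mixed actions of a player that give the same distribution of the public signal against one pure profile of her opponents do so against every such profile.

For observed actions, link two type profiles in the support of $p$ when they share a coordinate. The connected components are the *common knowledge cells*.

**Theorem 5.**

*(a) A spanning structure is strongly learnable. A rectangular structure with stable feedback is learnable.*

*(b) A two-player structure is learnable if and only if it is spanning, or rectangular with stable feedback.*

*(c) A structure with full support is strongly learnable if and only if it is spanning.*

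*(d) A structure with observed actions is learnable if and only if the types are independent conditional on each common knowledge cell.*

The failures in (b)–(d) occur for every choice of discount factors, with beliefs that give positive probability to the true strategy profile. The distance from equilibrium is bounded below at all dates. This remains so if Definition 1 is weakened to compare only the distribution of each player's own observations.

**Corollary 6.**

*(a) A public structure with full support is learnable if and only if $\nu(y\mid a)=\prod_i\psi_i(y,a_i)$ for some functions $\psi_i$.*

*(b) If every player has at least two actions and two signals, the learnable structures lie in a closed set of Lebesgue measure zero.*

*(c) Suppose that two players privately observe each other's binary actions, with independent errors of any fixed probability in $(0,1/2)$. This structure is not learnable.*

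*In all three cases, the failures occur in ordinary repeated games.*

Part (a) covers the product structures of Fudenberg, Levine and Maskin [16].

Spanning does not require any public signal. Let each action $a_i$ independently produce a hidden outcome $s_i$ with full support. Let each player receive a conditionally independent noisy reading of the whole vector $s$, through an invertible stochastic matrix. Then $V_i(a)$ is spanned by one vector for each value of $s$, and these vectors do not depend on $a$. The structure is therefore strongly learnable.

More information can hurt. Take two players and strictly positive reading matrices in this example. Giving each player a publicly observed binary message produces a structure that is neither spanning nor rectangular, hence not learnable.

## 4. Proof and Intermediary Results

Sufficiency rests on merging, followed by a separate argument for each of the two conditions. Necessity is reduced to the construction of a finite object that we call a trap.

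**Theorem 7** (Blackwell and Dubins [17]). *Let $\mu\ll\mu'$ be laws of a sequence in a finite alphabet, and let $h_t$ denote its first $t$ terms. Then $\|\mu(\cdot\mid h_t)-\mu'(\cdot\mid h_t)\|\to0$ $\mu$-almost surely.*

A spanning player learns the consequences of strategies that she never uses.

**Proposition 8.** *Let player $i$ be spanning and satisfy (i) and (ii). Conditional on her private history at $t$, the most that she can gain after $t$ against the true $f_{-i}$ tends to zero $\mu_f$-almost surely.*

In a rectangular structure she may never learn them, but her errors can be turned into threats. A *public history* is a finite sequence of public signals. Let $h$ be one of length $t$ with $\mu_f(h)>0$. Call $f$ a *subjective $\varepsilon$-equilibrium at $h$* if each $i$ has a profile $b^i$ with $\mu_{f_i,b^i}(h)>0$ such that, conditional on $h$:

- she cannot gain more than $\varepsilon$ after $t$ against $b^i$;
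- the laws of the public signals under $f$ and $(f_i,b^i)$ are within $\varepsilon$.

**Proposition 9.** *Let $\nu$ be rectangular with stable feedback, and fix the discount factors and $\alpha>0$. There is $\varepsilon>0$ such that any subjective $\varepsilon$-equilibrium $f$ at $h$ can be changed after $h$ into a profile $\bar f$ with the following properties. Conditional on $h$, it is a Nash $\alpha$-equilibrium after $t$, and its path distribution is within $\alpha$ of that of $f$.*

**Definition 10.** A *trap* consists of an $L$-period profile $f$ and, for each player $i$, an $L$-period belief $\beta^i$, an $L$-period strategy $g_i$, and a function $W_i:O_i^L\to\mathbb R$ that vanishes on conforming sequences. For some $\kappa,\gamma>0$ they must satisfy:

(T1) The observations of $i$ have the same law under $f$ and under $(f_i,\beta^i)$.

(T2) For every strategy $g$ of $i$, $\;E_{g,\beta^i}W_i\le-\kappa\,\mu_{g,\beta^i}(i\text{ does not conform})$.

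(T3) For every profile $f'$ that agrees with $f$ at all on-path private histories, $\;\sum_iE_{g_i,f'_{-i}}W_i\ge\gamma$.

A trap is *simple* if each $\beta^i$ is a single profile that differs from $f$ for at most one opponent. It is *additive* if $W_i(x_1,\dots,x_L)=\sum_s\delta_i^{\,s-L}\rho_i(x_s)$, where $\rho_i$ vanishes on every term of a conforming sequence.

**Proposition 11.** *Given a trap and discount factors, there are rewards, a profile $f^\infty$, and beliefs giving it positive probability, such that (i) and (ii) hold. Moreover, for some $\alpha>0$, there is no date $t$ at which a profile $\bar f$ as in Definition 1 exists, even if only the laws of each player's own observations are compared. A simple trap gives independent beliefs. An additive trap gives an ordinary repeated game.*

For two players, let $F_1(a)\subseteq\mathbb R^{A_2}$ be the span of the vectors $\nu(y_1\mid a,\cdot)$, $y_1\in Y_1$. Define $F_2$ symmetrically. These spaces contain the constant vectors.

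**Proposition 12.** *A trap exists in each of the following cases:*

*(a) $n=2$ and $F_1(a)$ varies with $a$;*

*(b) $n=2$, the structure is not rectangular, and player 1 is not spanning;*

*(c) $\nu$ has full support and is not spanning;*

*(d) actions are observed and the types are dependent on some common knowledge cell;*

*(e) $\nu$ has full support, and fixing the actions of all but two players leaves a two-player structure that is not spanning.*

*In (a), (b), (d) and (e) the trap can be taken simple. In (e) it can also be taken additive, for any given discount factors.*

**Proof of Theorem 5.** (a) In the spanning case take $\bar f=f$, and apply Proposition 8 and dominated convergence.

In the rectangular case, (i) makes $f_i$ optimal against $b^i$ after every private history of positive $\mu^i$-probability. Apply Theorem 7 to the public signals. Almost surely, $f$ is eventually a subjective $\varepsilon$-equilibrium at the realized public history. At date $t$, use Proposition 9 with $\alpha/2$ after every public history where it applies, and keep $f$ after the others. The others have vanishing total probability, so Definition 1 is satisfied.

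(b) Suppose that neither condition holds. If $F_1$ or $F_2$ varies, Proposition 12(a) gives a trap, after relabelling the players if necessary. Assume that both are constant.

In a rectangular structure, the probability of an observation of player 1 is a multiple of the probability of its public signal, and the multiple does not depend on $a_2$. Hence two mixed actions of player 2 give the same public distribution against $a$ exactly when their difference is orthogonal to $F_1(a)$. Rectangularity would thus imply stable feedback. So the structure is not rectangular, and Proposition 12(b) gives a trap. Proposition 11 concludes.

(c) Combine (a) with Propositions 12(c) and 11.

(d) If the types are independent on each cell, then (3) holds with the action profile and the cell as public signal. Feedback is stable because this signal reveals the actions. Otherwise, apply Propositions 12(d) and 11. ∎

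**Proof of Corollary 6.** The failures follow from Propositions 12(e) and 11 once we find a two-player restriction that is not spanning.

(a) If $\nu$ factors, changing $a_i$ only multiplies $T_{(a_i,y)}$ by a positive number, so the structure is spanning. If it does not, then for some $y$ the function $\log\nu(y\mid\cdot)$ has a nonzero mixed second difference. So for some $i\ne j$ and some fixed actions of the others, two rows of the matrix $\nu(y\mid a_i,a_j)$ are not proportional. In this restriction, $V_i(a_i)$ is the direct sum over signals of the lines through the corresponding rows. It therefore varies with $a_i$.

(b) Fix the actions of all players but 1 and 2, labelled so that $k=|Y_1|\le|Y_2|$. One block $(a_1,a_2)$ of the two-player matrix $T$ can be chosen to have a nonzero $k\times k$ minor. Border this minor with a row and a column belonging to other actions. The resulting determinant is a nonconstant affine function of its corner entry, which can be varied within its own block. Hence $\operatorname{rank}T>k$ outside a proper algebraic set. Outside a further closed null set, support is full and player 2 influences player 1. Since $\dim V_1(a)\le k$, player 1 is then not spanning.

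(c) Up to reordering, $T$ is the Kronecker product of two invertible $2\times2$ matrices. Its rank is 4, while $\dim V_1(a)\le2$. ∎

## 5. Concluding Remarks

### 5.1. Unknown Nature and Harsanyi's Doctrine

Suppose that actions are observed and that the true types are independent across players. Now let player $i$ hold her own theory $\nu^i$, an arbitrary law for the sequence of type profiles. As in [3], she regards nature's draws as unaffected by actions and independent of her opponents' strategies. Her belief about strategies is independent, and (i) and (ii) refer to her whole model.

**Proposition 13.** *If every $\nu^i$ makes the $n$ type sequences independent, then (i) and (ii) imply convergence to Nash play under the true $p$. Without this assumption convergence can fail, even if every theory has the correct marginals.*

*Proof.* Integrate out the opponents' types in the model of player $i$. By independence, she is left facing strategies $b^i_j$ that depend only on past actions, together with her own exogenous types.

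By Theorem 7, her forecast of her future types is within $\varepsilon_t\to0$ of the truth. Replacing it by the truth changes the law of her future observations by at most $\varepsilon_t$, whatever strategy she uses. So under the true $p$, given her private history, $f_i$ is a $4\varepsilon_t$-best response to $b^i$. By Theorem 7 again, the resulting forecast of her observations is asymptotically correct.

Given the public history, her private history has the same law under $f$ and $(f_i,b^i)$. Averaging over it shows that $f$ is a subjective $\varepsilon$-equilibrium with probability tending to one. Proposition 9 then applies as before.

For the second claim, take two players with independent fair binary types. Player 1 believes that the two types are always equal. In a three-period round, she plays her first type in period 2, and player 2 plays 1 in period 3. All other actions are 0. She believes that he plays 1 only when her action matches his first type.

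If her first nonconforming action is to play 1 in period 2 with type 0, let $W_1$ be his last action minus $1/2$. Every other nonconforming sequence of either player pays $-1$, and player 2 has correct beliefs. She values this deviation at $-1/2$. Its true value is $1/2$, and it leaves player 2 on path. Thus (T1)–(T3) hold with her theory in place of $\nu$, and the proof of Proposition 11 is unchanged. ∎

### 5.2. Limits of the Characterization

For two players, Theorem 5 covers every structure. For three or more it leaves open the structures with neither full support nor observed actions. It also leaves open whether independence of beliefs enlarges the class in part (c). By Corollary 6, it does not under public monitoring, and in general it can add only a null set.

Nature's draws here depend only on the current actions, and payoffs are discounted. Outside Proposition 12(a) and (e), our counterexamples use rewards that depend on several recent observations. The class of learnable structures could be larger if only ordinary repeated games were admitted. For two players with full support it is the same, by Proposition 12(e).

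## Appendices

### A. Proof of Proposition 8

Fix a horizon $L$ and an on-path private history $h$ of length $t$. Since $N(i)\cup\{i\}$ is closed, the remaining players can be ignored. By (1), if $i$ continues with $g$, she next observes $x=(x_1,\dots,x_L)$ with probability

$$g[x]\,\langle R,\;T_{x_1}\otimes\dots\otimes T_{x_L}\rangle .$$

Here $R$ is the conditional expectation, given $h$, of the product of the continuation plans of the players in $N(i)$. It does not depend on $g$. The same formula holds under her belief, with another array $R'$. Put

$$D(x)=\langle R-R',\;T_{x_1}\otimes\dots\otimes T_{x_L}\rangle .$$

By spanning, for every observation $\xi$ and action $a$ we can write $T_\xi=\sum_y\lambda(\xi;a,y)T_{(a,y)}$. Let $\Lambda$ bound the absolute values of these finitely many coefficients. For any mixed action $\sigma$,

$$T_\xi=\sum_{(a,y)}\sigma(a)\lambda(\xi;a,y)T_{(a,y)}.\tag{A.1}$$

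Let $f_h$ be the continuation of $f_i$ after $h$. Expand $T_{x_1}$ by (A.1), with $\sigma$ the first mixed action of $f_h$. In the term indexed by $x_1'$, expand $T_{x_2}$ with $\sigma=f_h(x'_1)$. Continuing in this way gives

$$|D(x)|\le\Lambda^L\sum_{x'}f_h[x']\,|D(x')|\le2\Lambda^L\varepsilon_t ,$$

where $\varepsilon_t$ is the distance between her forecast of her own observations and the true one.

Since $\sum_xg[x]\le|Y_i|^L$, the true and subjective payoffs of any $g$ differ by at most

$$2(|Y_i|\Lambda)^L\varepsilon_t+2\delta_i^L .$$

The strategy $f_h$ is subjectively optimal, so her true gain is at most twice this quantity. By Theorem 7, $\varepsilon_t\to0$ almost surely. Let $t\to\infty$ and then $L\to\infty$. ∎

### B. Proof of Proposition 9

Define

$$q_j(c,a_j)=\sum_{y_j:\;c_j(a_j,y_j)=c}\varphi_j(a_j,y_j),$$

and extend it linearly to mixed actions. Under a mixed profile $\sigma$, the public signal $c$ has probability $\prod_jq_j(c,\sigma_j)$.

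**Lemma B.1.** *For every $\eta>0$ there is $\eta'>0$ such that, if two mixed profiles $\sigma,\sigma'$ give public distributions within $\eta'$, then $|q_j(c,\sigma_j)-q_j(c,\sigma'_j)|\le\eta$ for all $j$ and $c$.*

*Proof.* By compactness, it is enough to prove equality when both distributions equal the same $P$. Fix $j$. On the support of $P$ let $z(c)=q_j(c,\sigma'_j)/q_j(c,\sigma_j)$.

Then $P(c)z(c)$ is the probability of $c$ under $(\sigma'_j,\sigma_{-j})$, and $P(c)/z(c)$ is its probability under $(\sigma_j,\sigma'_{-j})$. Hence $E_P[z+1/z]\le2$, which forces $z=1$. So $(\sigma'_j,\sigma_{-j})$ also has distribution $P$.

It follows that $q_j(c,\sigma_j)=q_j(c,\sigma_j')$ whenever $\prod_{k\ne j}q_k(c,\sigma_k)>0$. Thus $\sigma_j$ and $\sigma'_j$ give the same distribution against any pure profile in the support of $\sigma_{-j}$. By stable feedback they do so against all pure profiles. Every $c$ has $\prod_{k\ne j}q_k(c,a_k)>0$ for some $a_{-j}$, and the claim follows. ∎

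*Reduction to public strategies.* For a strategy $g_j$, give each private history $h^j$ the weight $g_j[h^j]\prod_s\varphi_j(o_j^s)$. For a public history $h'$, let $R_j(h')$ be the total weight of the private histories above it. Let $\hat g_j(h')$ be the weighted average of the mixed actions at those histories, chosen arbitrarily if $R_j(h')=0$. Then

$$R_j(h'c)=R_j(h')\,q_j(c,\hat g_j(h')).$$

By (1) and (3), the private histories are independent given $h'$, with laws proportional to these weights. The next public signal therefore has distribution $\prod_jq_j(c,\hat g_j(h'))$. After any private history above $h'$, an action of player $i$ leads to an observation $o_i$ containing that action with probability

$$\varphi_i(o_i)\prod_{j\ne i}q_j\big(c_i(o_i),\hat g_j(h')\big).\tag{B.1}$$

In particular, we may assume that each $b^i_j$ depends only on the public history.

*Construction.* Fix $L$ and $\eta\in(0,1)$. All probabilities below are conditional on $h$. During the $L$ periods after $h$, a signal $c$ following $h'$ *accuses* player $j$ if $q_j(c,\hat f_j(h'))<\eta$.

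Under $\bar f$, the players follow $f$ until the first accusation, and forever if there is none. If $k$ is the lowest-numbered player accused at that time, every $j\ne k$ switches permanently to $b^k_j$.

Let $Q\ge1$ bound all the $q_j$, and put $e=nL|C|Q^n\eta$. Whatever the other players do, the first accusation involves a player who follows $\bar f$ with probability at most $e$. Hence

$$\|\mu_{\bar f}-\mu_f\|\le e,\qquad\|\mu_{\bar f}-\mu_{f_i,\bar f_{-i}}\|\le e.\tag{B.2}$$

*Incentives.* Let $h'$ extend $h$ by fewer than $L$ periods without an accusation. Its probability under $f$ is at least $\eta^{nL}$. If $\varepsilon<\eta^{nL}$, the distributions of the next public signal under $f$ and $(f_i,b^i)$ are therefore within $2\varepsilon\eta^{-nL}$. By Lemma B.1, for small $\varepsilon$ the transitions (B.1) against $\bar f_{-i}$ and against $b^i$ are within $\eta$, for every action of $i$. After a first accusation of $i$ alone, the two transitions are identical.

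Let $g_i$ coincide with $f_i$ through period $t$. Her private history at $t$ has the same conditional law against $\bar f_{-i}$ and against $b^i$. Coupling period by period, the laws of her observations through $t+L$ are within $L\eta+e$. Thus

$$|U^i_t(g_i,\bar f_{-i})-U^i_t(g_i,b^i)|\le\Delta:=2(L\eta+e)+2\max_j\delta_j^L .$$

Apply this to $g_i$ and to $f_i$. Subjective $\varepsilon$-optimality and (B.2) give

$$U^i_t(g_i,\bar f_{-i})\le U^i_t(f_i,\bar f_{-i})+\varepsilon+2\Delta\le U^i_t(\bar f)+\varepsilon+2\Delta+2e .$$

Choose $L$ large, then $\eta$ small, and then $\varepsilon$ small. ∎

### C. Proof of Proposition 11

Rescale so that $|W_i|\le1$ and $\kappa\le1$, and also $|\rho_i|\le1$ in the additive case. Divide time into rounds of $L$ periods. At the end of a round, player $i$ receives $W_i$ evaluated on that round. All other rewards are zero.

Let $f^\infty$ play $f$ afresh in each round. Player $i$ gives probability $w=\kappa(1-\delta_i)/2$ to $f^\infty_{-i}$. With the remaining probability she believes that her opponents' strategies are drawn from $\beta^i$, independently in each round. This belief has a grain of truth, and it is independent if the trap is simple.

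*Optimality.* Let $i$ use any strategy $g$. Let $\tau$ be the first round in which she does not conform, with $\tau=\infty$ if there is none.

Under either hypothesis, the probability of a private history $h$ is $g[h]$ times a factor that does not depend on $g$. By (T1), the two factors agree when $h$ conforms. Hence $\tau$ has the same law under both hypotheses.

Put $m=E[\delta_i^{\tau L-1}]$. Her payoff is at most $m$ under the first hypothesis. Under the second it is at most $-\kappa(1-\delta_i)m$, by (T2) applied to each round. The weighted average is at most zero, which is the payoff of $f_i^\infty$. So (i) holds.

*Distance from equilibrium.* Suppose that $\bar f$ coincides with $f^\infty$ through $t$ and is a Nash $\alpha$-equilibrium after $t$. Suppose also that each player's observations have laws within $\alpha$ under the two profiles. Nonconformity then has probability at most $\alpha$ for each player, so $U^i_t(\bar f)\le\alpha$. Comparing the laws of a private history and the next action also gives, for all $j$ and $s$,

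$$E_{f^\infty}\big\|\bar f_j(h^j_s)-f_j^\infty(h^j_s)\big\|\le2\alpha.\tag{C.1}$$

Consider the first round that starts after $t$. Let $g_i^*$ play $g_i$ in this round and $f_i$ in all others. From now on, $W_i$ refers to this round.

Let $f'_j$ equal $f_j^\infty$ at on-path histories and $\bar f_j$ elsewhere. Under each profile $(g_i^*,f'_{-i})$, the earlier rounds are played according to $f^\infty$. Conditioning on them and applying (T3) gives

$$\sum_iE_{g_i^*,f'_{-i}}W_i\ge\gamma .$$

Let $m_0$ be the least positive probability of a private history within one round of $f$. Under $(g_i^*,f'_{-i})$, an on-path history ending no later than the chosen round has at most $1/m_0$ times its probability under $f^\infty$. Fewer than $2L$ periods separate $t$ from the end of that round. By (C.1), replacing $f'$ with $\bar f$ therefore changes the law of play up to that time by at most $4nL\alpha/m_0$. Thus

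$$\sum_iE_{g_i^*,\bar f_{-i}}W_i\ge\gamma-8n^2L\alpha/m_0 .$$

The strategy $g_i^*$ earns zero in all other rounds, and the equilibrium property bounds its payoff by $2\alpha$. Each term on the left is therefore at most $2\alpha/((1-\delta_i)\delta_i^{2L})$. This is impossible when $\alpha$ is below a positive constant that does not depend on $t$.

Finally, let the trap be additive. The ordinary repeated game with rewards $\rho_i$ has the same $U_0^i$. It also has the same $U^i_t$ on all profiles that coincide with $f^\infty$ through $t$. Both arguments therefore apply to it. ∎

### D. Proof of Proposition 12

Unless stated otherwise, a player has the correct belief, has $g_i=f_i$, and receives $W_i=-1$ when she does not conform.

To *offer player $i$ a bet*, we specify a nonconforming action at certain on-path histories, an event $E$ in her observations, and a price. If her first nonconforming action is the specified one, $W_i$ is $\mathbf 1_E$ minus the price. On all other nonconforming sequences, $W_i=-1$. The strategy $g_i$ takes the bet whenever possible and otherwise plays the prescribed actions.

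Suppose that after taking the bet she gives $E$ probability at most $P'$, whatever she does next. Suppose that under $g_i$ its true probability is at least $P>P'$ against every $f'$ in (T3). Then the price $(P+P')/2$ gives (T2) and (T3).

Throughout, $\epsilon>0$ is small enough to keep all probabilities in $[0,1]$.

#### D.1. Case (a)

Choose $a,a'$ and a vector $d$ orthogonal to $F_1(a)$ but not to $F_1(a')$. Its coordinates sum to zero. Changing its sign if necessary, $\langle d,\nu(y^*\mid a',\cdot)\rangle<0$ for some $y^*\in Y_1$.

Take $L=1$. Player 1 plays $a$, and player 2 randomizes uniformly. She believes that his mixed action is uniform plus $\epsilon d$, so (T1) holds. Offer her a bet on $y^*$ at the action $a'$. She strictly underestimates its probability. Player 2 acts only at the empty history, which is on path, so this is a trap.

#### D.2. Case (b)

Here $N(1)=\{2\}$, and the vectors $T_x$ are the rows of the matrix $T$. We make three choices.

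First, two rows have intersecting supports and are not proportional. Otherwise, grouping proportional rows would give (3). If each of these two rows, restricted to the support of the other, were a multiple of the other, they would be proportional. We can therefore label them $x^\circ,x^*$ and find a vector $d_1$, supported on $S=\operatorname{supp}T_{x^\circ}$, with

$$\langle T_{x^\circ},d_1\rangle=0,\qquad\langle T_{x^*},d_1\rangle>0.\tag{D.1}$$

Second, player 1 is not spanning. So there are an action $a$, an observation $x'=(a',y')$ and a vector $d_2\perp V_1(a)$ with $\langle T_{x'},d_2\rangle>0$. Necessarily $a'\ne a$.

Third, player 2 influences her. So there are an observation $x''=(a'',y'')$ and actions $u,v\in A_2$ with $\nu(y''\mid a'',u)<\nu(y''\mid a'',v)$. Choose $u$ to minimize this probability.

Take $L=3$ and define $f$ as follows.

- Player 1 randomizes uniformly in period 1. In period 2 she does so again if she observed $x^\circ$, and otherwise plays $a$. In period 3 she plays $a''$.
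- Player 2 randomizes uniformly, except that in period 3 he plays $u$ at off-path histories.

All his histories of length one are on path, as are all those in $S\times O_2$.

She believes that he plays $f_2$ with one change: after $(o,o')$ he moves the signed amount $\epsilon d_1(o)d_2(o')$ of probability from $v$ to $u$. This affects only histories in $S\times O_2$, where $f_2$ is uniform. When she uses $g$, the change in the probability of $x=(x_1,x_2,x_3)$, with $x_3=(a_3,y_3)$, is

$$\frac{\epsilon\, g[x]}{|A_2|^2}\,\langle T_{x_1},d_1\rangle\langle T_{x_2},d_2\rangle\big(\nu(y_3\mid a_3,u)-\nu(y_3\mid a_3,v)\big).\tag{D.2}$$

On a conforming sequence, either $x_1=x^\circ$ or the action in $x_2$ is $a$. Then (D.2) vanishes, which proves (T1).

Offer her a bet on $E=\{x_2=x',\,x_3=x''\}$ at the action $a'$ after $x^*$. By (D.2), she believes $E$ to be strictly less likely than it is against $f_2$. A strategy agreeing with $f_2$ on path can differ from it only at off-path histories in period 3. There $f_2$ already minimizes the probability of $E$. This is a trap.

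#### D.3. Case (c)

Under full support every conforming private history is on path. So (T3) need only be checked for $f'=f$.

Suppose that $i$ is not spanning. Choose $a$, $x'=(a',y')$ and $d\perp V_i(a)$ with $\langle T_{x'},d\rangle\ne0$.

Build $N(i)=\{j_1,\dots,j_m\}$, where $m\ge1$, by starting from $S_0=\{i\}$. As long as $S_{k-1}$ is not closed, form $S_k$ by adding an outside player $j_k$ whose action affects the signals of $S_{k-1}$. Such a player belongs to every closed set containing $S_{k-1}$. We obtain action profiles $a^k,\tilde a^k$ differing only for $j_k$, and signals $y^k$ of $S_{k-1}$, with

$$\Delta_k=\nu(y^k\mid a^k)-\nu(y^k\mid\tilde a^k)\ne0 .$$

A round consists of a first period followed by relay periods labelled $m,m-1,\dots,1$. Player $i$ plays $a$ first and then $a_i^k$ in relay $k$. The others randomize uniformly, which is equivalent to drawing a pure profile uniformly at random.

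For $j=j_l$ and $o\in O_j$, consider two pure strategies. The first plays the action in $o$, and then $a_j^k$ in each relay $k$. The second differs in one contingency. It plays $\tilde a_j^l$ in relay $l$ if the first observation was $o$ and the observation in every earlier relay $k>l$ was $(a^k_j,y^k_j)$. Let $B_{j,o}$ be the point mass on the first strategy minus the point mass on the second.

Form the signed measure

$$B=\sum_{o}d(o)\bigotimes_{j\in N(i)}B_{j,o_j},$$

where $o$ ranges over the observation profiles of $N(i)$ and the remaining opponents are given any fixed pure strategies. Its total mass is zero. Let $\beta^i$ be the uniform distribution plus $\epsilon B$.

The signed plan of $B_{j,o}$ is a product over periods of the following factors:

- the indicator of $o$ in the first period;
- the indicator of $(a_j^k,y_j^k)$ in each relay $k>l$;
- the indicator of $a_j^l$ minus that of $\tilde a_j^l$ in relay $l$;
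- the indicator of $a_j^k$ in each relay $k<l$.

Suppose that $i$ plays the action in $x$ and then her prescribed relay actions. By (1), the contribution of $B$ to the probability that she observes $x$ and then relay signals $z^m,\dots,z^1$ is

$$\langle T_x,d\rangle\prod_{k}\Big(\nu\big(z^k,y^k_{S_{k-1}\setminus i}\mid a^k\big)-\nu\big(z^k,y^k_{S_{k-1}\setminus i}\mid\tilde a^k\big)\Big).$$

This vanishes when the action in $x$ is $a$, which proves (T1). For $x=x'$ and $z^k=y_i^k$ it equals $\langle T_{x'},d\rangle\prod_k\Delta_k$, and the sign of $d$ can be chosen to make it negative. A bet on this sequence of observations, at the initial action $a'$, completes the trap.

#### D.4. Case (d)

We first find distinct players $i,j$, a set $K$ containing neither, and a value $\bar\theta_K$ of positive probability, such that one of the following holds conditional on $\theta_K=\bar\theta_K$.

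(I) The probability matrix of $(\theta_i,\theta_j)$ has two nonproportional rows with intersecting supports.

(II) $K\ne\emptyset$, and there is a nonconstant bit $s$ that is a function of $\theta_i$ and also a function of $\theta_j$.

Condition on a cell where the types are dependent, and take a minimal dependent set $J$ of players. Pick $i\ne j$ in $J$ and let $K=J\setminus\{i,j\}$. For some $\bar\theta_K$, the types $\theta_i$ and $\theta_j$ are conditionally dependent. Otherwise minimality would make $J$ independent.

If (I) fails, their conditional matrix splits into rank-one blocks with disjoint rows and columns. There are at least two blocks. Let $s$ be the indicator of one of them.

If $K\ne\emptyset$, then $\bar\theta_K$ determines the cell and (II) holds. If $K=\emptyset$, connectedness of the cell gives two profiles with different values of $s$ that share the type of some player $k$. This player is neither $i$ nor $j$, so (II) holds with $K=\{k\}$.

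Name two actions of each player 0 and 1. Only the types drawn in the first period of a round are used, and unspecified actions are 0. The players in $K$ first spell out their types in binary. Two further periods follow. The prescriptions below apply when $\bar\theta_K$ has been announced.

*Under (I).* Let $M_x$ be the rows of the conditional matrix. As in (D.1), find $x^\circ,x^*$ and a vector $d$ supported on $\operatorname{supp}M_{x^\circ}$, with $\langle M_{x^\circ},d\rangle=0$ and $\langle M_{x^*},d\rangle<0$.

Player $i$ plays 1 exactly when $\theta_i=x^\circ$. If she does, player $j$ next plays 1 exactly when $d(\theta_j)<0$. She believes that he then plays 1 with probability

$$\mathbf 1\{d(\theta_j)<0\}+\epsilon d(\theta_j).$$

Since $\langle M_{x^\circ},d\rangle=0$, (T1) holds.

Offer her a bet that $j$ plays 1, at the action 1 when her type is $x^*$. She strictly underestimates this event. After the deviation, $j$ is on path if $\theta_j\in\operatorname{supp}M_{x^\circ}$. Otherwise $f_j$ plays 0, which is already the worst outcome for her. No other player can act in time to inform him. This is a trap.

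*Under (II).* Choose $k\in K$. Players $i$ and $j$ simultaneously play $s$, and then $k$ plays 0. After the off-path pair $(a_i,a_j)=(1,0)$, player $i$ believes that $k$ plays 0, while $j$ believes that $k$ plays 1. Thus (T1) holds.

Offer $i$ a bet that $k$ plays 1, at her action 1 when $s=0$. Offer $j$ a bet that $k$ plays 0, at his action 0 when $s=1$. Each bet has price $1/3$, so (T2) holds. Divide $W_i$ and $W_j$ by the respective probabilities that their bets become available.

The private history of $k$ has the same conditional law after the two deviations: her first type is $\bar\theta_k$, the actions are identical, and later types are independent of $s$. Under any $f'$, she therefore plays 1 with the same probability $\lambda$ in both cases. The sum in (T3) equals

$$(\lambda-\tfrac13)+(1-\lambda-\tfrac13)=\tfrac13 .$$

#### D.5. Case (e)

Let the two players be 1 and 2, with player 1 not spanning. Every other player keeps her fixed action and has stage reward $-1$ for any other action. By full support, (T3) again involves only $f'=f$.

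If $F_1$ varies, the one-period trap of D.1 is additive. Suppose that $F_1$ is constant. Choose $a$, $x'=(a',y')$ and $d\perp V_1(a)$ with $\langle T_{x'},d\rangle>0$. Player 2 influences player 1, so $F_1(a')$ contains a nonconstant vector. Hence, for some $y^*$, $u$ and $v$,

$$\Delta=\nu(y^*\mid a',v)-\nu(y^*\mid a',u)>0 .$$

Take $L=2$. Player 1 always plays $a$ and believes that player 2 always randomizes uniformly. In truth he does so in period 1. In period 2, having observed $o$, he starts from the uniform distribution and moves probability $\epsilon d(o)$ from $u$ to $v$. Since $d\perp V_1(a)$, (T1) holds.

Let $P$ be the probability of $y^*$ when $a'$ meets the uniform distribution. For small $\eta>0$ set

$$\rho_1(a,y)=0,\qquad\rho_1(a',y)=\mathbf 1\{y=y^*\}-P-\eta .$$

Set $\rho_1=-1$ for her other actions, and $\rho_2=0$. She expects to lose at least $\eta$ in every nonconforming period, which gives (T2).

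Let $g_1$ play $a'$ in period 1. In period 2 it plays $a'$ after $x'$ and $a$ otherwise. Its true expected value of $W_1$ is at least

$$\frac{\epsilon\,\Delta\,\langle T_{x'},d\rangle}{|A_2|}-\eta\big(1+\delta_1^{-1}\big).$$

This is positive for small $\eta$, which gives (T3). ∎
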